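# Probe-Compressed Adaptive Gradient Method for Two-Point Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning from two function values per round costs a factor $\sqrt d$ in worst-case regret. Gradients often concentrate near a few unknown directions, yet existing problem-dependent bounds keep this factor even when all gradients lie on a line. We determine how much of it is necessary. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the centered scatter matrix of the gradients. For every spectrum, we prove that the minimax regret on the Euclidean ball is, up to logarithmic factors,
$$\sum_{j}\sqrt{\lambda_j}+\min_{1\le r\le d}\Big\{dr+\Big(d\sum_{j>r}\lambda_j\Big)^{1/2}\Big\}.$$
The first term is at most the regret bound of full-matrix AdaGrad, which sees entire gradients. The second is the cost of finding the relevant directions. Our method treats a directional derivative as a compressor, runs a Markov compression sequence through it, and adapts the compressor using a corrected variance term. It needs no knowledge of the spectrum and allows nonsmooth, adaptively chosen losses.

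## 1 Introduction

Many learning systems can evaluate a loss but cannot differentiate it. Two nearby evaluations reveal one directional derivative, so the learner sees a gradient in $\mathbb R^d$ through a single number. The optimal regret over $T$ rounds is then of order $\sqrt{dT}$ (Duchi et al., 2015; Shamir, 2017), compared with $\sqrt T$ for full gradients.

The hard instances behind this rate spread their gradients evenly over all directions. Problem-dependent analyses replace $T$ by a smaller scalar, such as the total gradient variance, but the dimension still multiplies it (Yu et al., 2026). This leaves a basic question unanswered. *Can the intrinsic dimension of the gradients replace $d$ when the relevant directions are unknown and chosen adversarially, and at what price?*

Answering it requires learning a second-moment matrix from heavily compressed gradients. Wang, Lin and Chen (2022) faced a related obstacle in distributed AMSGrad, where squared compression errors pile up in the variance term. Their remedy is to compress differences from a tracked copy, and to reconsider where the preconditioner is applied. We carry this design over to bandit feedback. Their analysis needs slowly changing gradients, which an adversary will not supply. We therefore also track the variance term through compressed increments, and place the preconditioner inside the compressor. The resulting method is **P**robe-**C**ompressed AdaGrad (PC-AdaGrad).

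Our contributions are as follows.

- We prove a regret bound whose leading term is a constant times $\sum_j\sqrt{\lambda_j}$, with no dimension or logarithmic factor. The remainder is at most $\tilde O(d^2)$. This improves the known $\sqrt{d\sum_j\lambda_j}$ rate by up to $\sqrt d$.
- We prove a lower bound that matches both terms up to logarithms, for every spectrum and every algorithm.
- For gradients in an unknown affine subspace of dimension $r$, we obtain the minimax rate $\tilde\Theta(\sqrt{rT}+\min\{dr,\sqrt{dT}\})$.

## 2 Related Work

**Two-point feedback:** Agarwal et al. (2010) introduced the model, and Duchi et al. (2015) and Shamir (2017) established its worst-case rate. The closest problem-dependent bounds are those of Yu et al. (2026), who build on Chiang et al. (2013). For a scalar gradient variance $\mathcal W$, they obtain $O(\sqrt{d\mathcal W}+d)$ for linear losses and leading term $d\sqrt{\mathcal W}$ for smooth convex losses. Offline rates with weak dimension dependence are known under sparsity (Wang et al., 2018) or a Hessian of small trace (Yue et al., 2023; Malladi et al., 2023). We assume neither.

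**Adaptive geometry and adaptive sampling:** Full-matrix AdaGrad has regret $O(\operatorname{tr}(\sum_tg_tg_t^\top)^{1/2})$ with full gradients (Duchi et al., 2011). Hazan et al. (2016) study low-rank losses, also with full information. Kukliansky and Shamir (2015), Namkoong et al. (2017) and Borsos et al. (2018) adapt sampling probabilities over fixed coordinates or examples, which is a diagonal counterpart of our problem. Evolution strategies adapt a full probe covariance (Hansen and Ostermeier, 2001; Choromanski et al., 2019). We know of no earlier spectral characterization of two-point regret.

**Compression of differences:** Markov compression sequences are due to Richtárik et al. (2021), and Wang, Lin and Chen (2022) used them to stabilize an adaptive method. Our damped version is close to DIANA (Mishchenko et al., 2019), SEGA (Hanzely et al., 2018) and the running-mean correction of Hazan and Kale (2011). Unbiased matrix estimates from quadratic measurements appear in bandit PCA (Kotłowski and Neu, 2019). Sampling according to one's own current matrix estimate appears in online row sampling (Cohen et al., 2016).

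## 3 Problem Formulation

Let $\mathbb B$ be the Euclidean unit ball and let $\mathcal X\subseteq\mathbb B$ be closed and convex, with $0\in\mathcal X$. In the **two-point model**, an adversary chooses a convex loss $f_t$, and the learner chooses $y_t,y_t'\in\mathcal X$ and observes both values. The regret is
$$\sum_{t=1}^T\tfrac12\big(f_t(y_t)+f_t(y_t')\big)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

We design the method in the simpler **one-probe model**. The learner plays $x_t\in\mathcal X$, and the adversary chooses $g_t$. The learner then draws a probe $u_t\in\mathbb R^d$ and observes only $\langle g_t,u_t\rangle$. The regret is $\mathrm{Reg}_T=\max_{x\in\mathcal X}\sum_t\langle g_t,x_t-x\rangle$.

The scatter matrix is
$$W=\sum_{t=1}^T(g_t-\bar g)(g_t-\bar g)^\top,\qquad \bar g=\frac1T\sum_{t=1}^Tg_t,$$
where $g_t=\nabla f_t(y_t)$ in the two-point model. It satisfies $W\preceq\sum_t(g_t-\theta)(g_t-\theta)^\top$ for every $\theta$. For $\lambda_1\ge\dots\ge\lambda_d\ge0$, define
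$$S(\lambda)=\sum_j\sqrt{\lambda_j},\qquad \Delta(\lambda)=\min_{1\le r\le d}\Big\{dr+\Big(d\sum_{j>r}\lambda_j\Big)^{1/2}\Big\}.$$
We apply these functions to matrices through their eigenvalues. Thus $S(W)=\operatorname{tr}W^{1/2}$ and $d\le\Delta(W)\le d^2$.

Throughout, $L=\log(edT)$, $\|\cdot\|$ is the Euclidean or operator norm, and $\lesssim$ hides absolute constants.

## 4 Existing Solutions and Drawbacks

**Isotropic probes:** A Gaussian probe defines a compressor
$$\mathcal C_\Sigma(h)=\langle h,u\rangle\,\Sigma^{-1}u,\qquad u\sim N(0,\Sigma).$$
It is unbiased, and its mean squared norm is of order $(h^\top\Sigma h)\operatorname{tr}\Sigma^{-1}$ (Lemma A.1). The usual choice $\Sigma=I$ makes this $d\|h\|^2$, whatever the direction of $h$.

**Probes tuned in hindsight:** For $h_t=g_t-\bar g$, these second moments sum to order $\operatorname{tr}(\Sigma W)\operatorname{tr}\Sigma^{-1}$. When $W\succ0$, the choice $\Sigma=W^{-1/2}$ gives $S(W)^2$. However, the learner knows neither $\bar g$ nor $W$.

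**Drawbacks of squaring compressed gradients:** Applying AdaGrad to the estimates $c=\mathcal C_\Sigma(h)$ would accumulate $cc^\top$, whose mean is
$$\mathbb E[cc^\top]=2hh^\top+\underbrace{(h^\top\Sigma h)\,\Sigma^{-1}}_{\text{compression error}}.\tag{1}$$
The error dominates $hh^\top$ in every direction, so the sum largely reflects the learner's own past probes. This is a matrix form of the instability discussed by Wang, Lin and Chen (2022). Subtracting an estimate of the error removes the bias, but its fluctuations can still make the sum indefinite.

## 5 Proposed Method

PC-AdaGrad has three components.

**Markov compression sequence:** We keep a vector $m_t$ and compress only its difference from the new gradient:
$$c_t=\mathcal C_{\Sigma_t}(g_t-m_{t-1}),\qquad m_t=m_{t-1}+\frac{c_t}{t+\kappa}.$$
Here $\kappa$ is of order $dL^2$. One probe suffices to compute $c_t$, because $m_{t-1}$ is known. The sequence tracks the running mean, so a persistent component of the gradients stops producing noise.

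**Corrected variance term:** Let $s_t=\langle g_t-m_{t-1},u_t\rangle$. By (1), the matrix $\frac12(c_tc_t^\top-s_t^2\Sigma_t^{-1})$ is unbiased for $(g_t-m_{t-1})(g_t-m_{t-1})^\top$. We add it to the variance term $V_t$, together with $s_t^2I$. This growing ridge covers the estimation noise in directions not yet learned.

**Compressor-side preconditioning:** The variance term shapes the probe, while the model update stays Euclidean:
$$\Sigma_t=\sigma(V_{t-1}),\qquad \sigma(x)=x^{-1/2}+\kappa x^{-1}.$$
The first summand imitates the hindsight choice. The second ensures $\Sigma_t^{-1}\preceq V_{t-1}/\kappa$, which keeps each new error small relative to the current $V_{t-1}$.

**Algorithm overview:** Algorithm 1 passes the estimate $m_{t-1}+c_t$ to optimistic gradient descent (Chiang et al., 2012; Rakhlin and Sridharan, 2013). We write $\Pi$ for Euclidean projection onto $\mathcal X$. Each round takes $O(d^3)$ time.

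> **Algorithm 1: PC-AdaGrad**
>
> **Input:** $\kappa=C_0dL^2$, where $C_0\ge36$ is a sufficiently large absolute constant.
>
> Set $w_0=m_0=0$ and $V_0=\kappa I$. For $t=1,\dots,T$:
> 1. Set $\eta_t=(1+\sum_{i<t}\|c_i\|^2)^{-1/2}$ and play $x_t=\Pi(w_{t-1}-\eta_tm_{t-1})$.
> 2. Set $\Sigma_t=\sigma(V_{t-1})$ and $P_t=\Sigma_t^{-1}$. Probe with $u_t\sim N(0,\Sigma_t)$.
> 3. Compute $s_t=\langle g_t,u_t\rangle-\langle m_{t-1},u_t\rangle$ and $c_t=s_tP_tu_t$.
> 4. Update $w_t=\Pi(w_{t-1}-\eta_t(m_{t-1}+c_t))$.
> 5. Update $m_t=m_{t-1}+c_t/(t+\kappa)$.
> 6. Update $V_t=V_{t-1}+\frac12(c_tc_t^\top-s_t^2P_t)+s_t^2I$.
> 7. If $V_t$ is not positive definite, play $0$ in all remaining rounds.

## 6 Regret Analysis

We use two assumptions.

**Assumption 6.1 (Bounded gradient).** Every $g_t$ satisfies $\|g_t\|\le1$. In the two-point model, every $f_t$ is convex and $1$-Lipschitz on $\mathcal X$.

Other scales follow by normalization. We assume no smoothness and no bound on function values.

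**Assumption 6.2 (Nonanticipating adversary).** The loss of round $t$ may depend on the past interaction, but not on the learner's fresh randomness in round $t$.

In the one-probe model, this allows $g_t$ to depend on $x_t$.

**Theorem 6.3.** Under Assumptions 6.1 and 6.2, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Reg}_T\lesssim\mathbb E\big[S(W)+L^3\Delta(W)\big].$$
If $r_0\mathbb B\subseteq\mathcal X$ for some known $r_0>0$, a finite-difference implementation satisfies the same bound in the two-point model.

**Theorem 6.4.** Let $\mathcal X=\mathbb B$, let $\lambda_1\ge\dots\ge\lambda_d\ge0$, and let $T\ge\max\{d,\sum_j\lambda_j\}$. Consider any algorithm in either model, even one that knows $\lambda$. There is a fixed sequence of affine losses with $\|g_t\|\le1$ and $\lambda_j(W)\le\lambda_j$ for all $j$ on which its expected regret is
$$\gtrsim\big(S(\lambda)+\Delta(\lambda)\big)/\sqrt L.$$

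**Remark 6.5.** The two theorems determine the minimax regret within $O(L^{7/2})$. The condition $\sum_j\lambda_j\le T$ holds for the spectrum of every admissible sequence.

**Remark 6.6.** Since $W\preceq\sum_tg_tg_t^\top$, one number per round achieves the full-matrix AdaGrad bound, up to a constant factor and an additive $O(d^2L^3)$. Taking $r=1$ in $\Delta$ shows that our bound is also always $\tilde O(\sqrt{d\operatorname{tr}W}+d)$, including for nonsmooth losses.

**Remark 6.7.** With full gradients, variance-adaptive regret scales as $\sqrt{\operatorname{tr}W}$, the Frobenius norm of the matrix of centered gradients. To leading order, two-point feedback replaces it by the nuclear norm.

## 7 Illustrative Case Studies

**Unknown subspace:** Suppose the gradients lie in an affine subspace of dimension $r\ge1$, and $T\ge d$. Then $S(W)\le\sqrt{rT}$ and $\Delta(W)\le\min\{dr,d+\sqrt{dT}\}$. The spectrum with $r$ eigenvalues equal to $T/r$ attains both bounds up to constants. The minimax regret on the ball is therefore
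$$\tilde\Theta\big(\sqrt{rT}+\min\{dr,\sqrt{dT}\}\big).$$
It grows as $\sqrt{dT}$ until $T\approx dr^2$, stays near $dr$ until $T\approx d^2r$, and then grows as $\sqrt{rT}$.

**Stochastic optimization:** Suppose the losses are i.i.d. and $\mathbb E[\nabla f_t(x)\nabla f_t(x)^\top]\preceq\Omega$ for almost every $x$. Concavity gives $\mathbb ES(W)\le\sqrt T\operatorname{tr}\Omega^{1/2}$. The average query point thus has expected excess risk $O(\operatorname{tr}\Omega^{1/2}/\sqrt T+d^2L^3/T)$, without knowledge of $\Omega$.

## 8 Conclusion

We characterized two-point regret on the ball for every gradient spectrum, up to logarithms. The ambient dimension enters only through the cost of finding the relevant directions, and that cost is unavoidable. The exact logarithmic factors and a faster implementation remain open.

## A Compression Scheme and Martingale Tools

**Lemma A.1.** Let $P=\Sigma^{-1}$, $\ell=h^\top\Sigma h$ and $c=\mathcal C_\Sigma(h)$. Then $\mathbb Ec=h$, $\mathbb Ecc^\top=2hh^\top+\ell P$, and $\mathbb E\|c\|^2\le3\ell\operatorname{tr}P$.

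*Proof.* For any $v$, the variables $\langle h,u\rangle$ and $\langle v,Pu\rangle$ are jointly Gaussian, with variances $\ell$ and $v^\top Pv$ and covariance $\langle h,v\rangle$. This gives the mean, and Isserlis' formula gives the second moment. Finally, $hh^\top\preceq\ell P$ by Cauchy–Schwarz. ∎

Below, $\mathbb E_t$ conditions on everything determined before $u_t$ is drawn, including $g_t$. We call such quantities predictable. The next two lemmas are standard forms of the Bernstein–Freedman and Lenglart inequalities.

**Lemma A.2.** Suppose $\mathbb E_t|Y_t|^k\le k!\,\nu_tb^{k-2}$ for all $k\ge2$, where $\nu_t$ is predictable and $\sum_t\nu_t\le\nu$ surely. With probability at least $1-2e^{-z}$,
$$\max_t\Big|\sum_{i\le t}(Y_i-\mathbb E_iY_i)\Big|\le3\sqrt{\nu z}+2bz.$$

*Proof.* For $|\theta|\le1/(2b)$, the power series gives $\mathbb E_te^{\theta Y_t}\le\exp(\theta\mathbb E_tY_t+2\theta^2\nu_t)$. Apply Ville's inequality with $\theta=\pm\min\{\sqrt{z/(2\nu)},1/(2b)\}$. ∎

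**Lemma A.3.** Suppose $X_0=0$, $X_t\ge0$ and $\mathbb E_tX_t\le X_{t-1}+q_t$, where $q_t\ge0$ is predictable. With $Q_t=1+\sum_{i\le t}q_i$, we have $\mathbb E\sqrt{X_T}\le\frac32\mathbb E\sqrt{Q_T}$.

*Proof.* Since $Q_t$ is predictable and nondecreasing,
$$\mathbb E_t\big[X_t/\sqrt{Q_t}\big]\le X_{t-1}/\sqrt{Q_{t-1}}+2\big(\sqrt{Q_t}-\sqrt{Q_{t-1}}\big).$$
Hence $\mathbb E[X_T/\sqrt{Q_T}]\le2\mathbb E\sqrt{Q_T}$. Now use $2\sqrt{X_T}\le X_T/\sqrt{Q_T}+\sqrt{Q_T}$. ∎

## B Main Theorem for Algorithm 1

Let $h_t=g_t-m_{t-1}$ and $\ell_t=h_t^\top\Sigma_th_t$. Define
$$\rho_t=\kappa+\sum_{i\le t}\ell_i,\qquad H_t=\sum_{i\le t}h_ih_i^\top,\qquad A_t=\rho_tI+H_t.$$
By Lemma A.1, $\mathbb E_t[V_t-V_{t-1}]=A_t-A_{t-1}$. Also define
$$M_t=\sum_{i\le t}(c_i-h_i),\qquad e_t=\frac{M_t}{t+\kappa},\qquad \mu_t=\frac{\sum_{i\le t}g_i}{t+\kappa}.$$
Step 5 reads $(t+\kappa)m_t=(t-1+\kappa)m_{t-1}+g_t+(c_t-h_t)$, so $m_t=\mu_t+e_t$.

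Call round $t$ **good** if
$$\tfrac12A_t\preceq V_t\preceq\tfrac32A_t\qquad\text{and}\qquad e_t^\top A_t^{-1}e_t\le\frac1{40L(t+\kappa)}.\tag{2}$$
Round $0$ is good. Let $\tau$ be the first round that is not good, or $T$ if there is none. The event $\{t\le\tau\}$ is predictable, and the algorithm runs normally through round $\tau$.

**Lemma B.1.** For $1\le t\le\tau$, we have $\|h_t\|\le3$, $\ell_t\le27$, $\|A_t\|\le\kappa+36t$, and
$$P_t\preceq\frac{3A_{t-1}}{2\kappa},\qquad \ell_tP_t\preceq\frac{27A_{t-1}}{\rho_{t-1}}.$$

Lemma B.1 bounds each compression error relative to $A_{t-1}$. The next lemma shows that the errors also stay small in total.

**Lemma B.2.** With probability at least $1-(dT)^{-10}$, all rounds are good.

**Lemma B.3.** If all rounds are good, then $\rho_T+\max_t\operatorname{tr}P_t\lesssim S(W)+L^3\Delta(W)$.

Lemma B.3 controls both factors in the variance of the compressor. The last lemma is the usual optimistic regret bound.

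**Lemma B.4.** For every $x\in\mathcal X$,
$$\sum_{t\le\tau}\langle m_{t-1}+c_t,x_t-x\rangle\le8\Big(1+\sum_{t\le\tau}\|c_t\|^2\Big)^{1/2}.$$

*Proof of Theorem 6.3.* **One probe.** Since $g_t=m_{t-1}+c_t-(c_t-h_t)$, Lemma B.4 gives
$$\mathrm{Reg}_T\le8+8\Big(\sum_{t\le\tau}\|c_t\|^2\Big)^{1/2}+\|M_\tau\|-\sum_{t\le\tau}\langle c_t-h_t,x_t\rangle+2T\,\mathbf 1\{\tau<T\}.$$
The sum of inner products has mean zero. Let $q_t=3\ell_t\operatorname{tr}P_t$ for $t\le\tau$, and $q_t=0$ afterwards. By Lemma A.1, Lemma A.3 applies to both $\sum_{i\le t\wedge\tau}\|c_i\|^2$ and $\|M_{t\wedge\tau}\|^2$. Together with Lemma B.2, this yields $\mathbb E\,\mathrm{Reg}_T\lesssim\mathbb E\sqrt{Q_T}$.

If all rounds are good, then $Q_T\le1+3\rho_T\max_t\operatorname{tr}P_t$, and Lemma B.3 gives the claimed bound on $\sqrt{Q_T}$. In every case Lemma B.1 gives $Q_T\lesssim dT^2$, so the failure event contributes $O(1)$.

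**Two points.** We use two smoothing radii, as in Duchi et al. (2015). Set $\gamma=1/T$, $\delta=\gamma r_0/3$, $\delta'=\delta(dT)^{-6}$ and $\bar u_t=u_t/\|u_t\|$. Draw $\xi_t,\xi_t'$ independently and uniformly from $\mathbb B$, and query
$$y_t=(1-\gamma)x_t+\delta\xi_t,\qquad y_t'=y_t+\delta'\bar u_t.$$
Both points are interior to $\mathcal X$, and $f_t$ is almost surely differentiable at them. In place of $\langle g_t,u_t\rangle$, give Algorithm 1 the number
$$\frac{\|u_t\|}2\Big(\frac{f_t(y_t')-f_t(y_t)}{\delta'}+\gamma\langle\xi_t',\bar u_t\rangle\Big).$$

Consider an ideal run in which the difference quotient is replaced by $\langle\nabla f_t(y_t),\bar u_t\rangle$. This is an exact one-probe run on $\tilde g_t=(\nabla f_t(y_t)+\gamma\xi_t')/2\in\mathbb B$. By convexity, its two-point regret is at most twice its one-probe regret plus $O(1)$.

The matrices of centered vectors $2\tilde g_t$ and $\nabla f_t(y_t)$ differ by at most $\gamma\sqrt T\le1$ in Frobenius norm. By Mirsky's inequality, their vectors of singular values are at distance at most $1$. So $S$ and $\Delta$ each change by at most $\sqrt d\le\Delta$, and the theorem holds for the ideal run.

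It remains to compare the two runs. Shifting the uniform law on a ball of radius $a$ by a distance $b$ changes it by at most $db/(2a)$ in total variation. By convexity, the error $\varepsilon_t$ of the difference quotient satisfies
$$0\le\varepsilon_t\le\langle\nabla f_t(y_t')-\nabla f_t(y_t),\bar u_t\rangle.$$
Averaging over $\xi_t$ therefore gives $\mathbb E\varepsilon_t\le d\delta'/\delta$. Averaging over $\xi_t'$, this error changes the law of the reported number by at most $d\varepsilon_t/(2\gamma)$.

Summing over rounds, the laws of $(f_t,y_t,y_t')_{t\le T}$ in the two runs are within $(dT)^{-4}$ in total variation. The regret is at most $2T$ in absolute value, and $S(W)+L^3\Delta(W)\le\sqrt{dT}+d^2L^3$. Both expectations thus change by $O(1)$. ∎

## C Supporting Lemmas for Algorithm 1

*Proof of Lemma B.1.* We use induction on $t$. By (2) and $\|A_{t-1}\|\le\kappa+36(t-1)$, we have $\|e_{t-1}\|\le1$. Hence $\|h_t\|\le\|g_t\|+\|\mu_{t-1}\|+\|e_{t-1}\|\le3$.

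Let $\chi=\lambda_{\min}(V_{t-1})$, so that $\chi\ge\rho_{t-1}/2\ge\kappa/2$. Then $\ell_t\le9\sigma(\chi)\le27$, and $\|A_t-A_{t-1}\|\le36$. Moreover,
$$P_t=V_{t-1}\big(V_{t-1}^{1/2}+\kappa I\big)^{-1}\preceq\frac{V_{t-1}}{\sqrt\chi+\kappa}=\frac{V_{t-1}}{\chi\sigma(\chi)}.$$
Thus $P_t\preceq V_{t-1}/\kappa$ and $\ell_tP_t\preceq9V_{t-1}/\chi$. Both claims follow from $V_{t-1}\preceq\frac32A_{t-1}$. ∎

*Proof of Lemma B.2.* Implied constants in this proof do not depend on $C_0$, and increments after $\tau$ are set to zero. Let $z=16dL$. Fix a unit vector $v$, and write $a_t=v^\top A_tv$ and $p_t=v^\top P_tv$. Conditionally on the past,
$$s_t=\sqrt{\ell_t}\,Z,\qquad\langle v,P_tu_t\rangle=\sqrt{p_t}\,Z',$$
where $Z,Z'$ are standard normal and possibly correlated. Summation by parts gives, for positive nondecreasing weights $\alpha_i$,
$$\Big|\sum_{i\le t}\alpha_i\delta_i\Big|\le2\alpha_t\max_{j\le t}\Big|\sum_{i\le j}\delta_i\Big|.\tag{3}$$

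**Variance term.** Let $Y_t=v^\top(V_t-V_{t-1})v/a_{t-1}$ and $\beta_t=\ell_t(p_t+1)/a_{t-1}$. Then $|Y_t|\le\beta_tZ^2\max\{1,Z'^2\}$. Lemma B.1 and $a_{t-1}\ge\rho_{t-1}\ge\kappa$ give both $\beta_t\le54/\rho_{t-1}$ and $\beta_t\le3\ell_t/\kappa$. Since $\ell_t\le\rho_{t-1}$,
$$\sum_{t\le\tau}\beta_t^2\le\frac{162}\kappa\sum_{t\le\tau}\frac{\ell_t}{\rho_{t-1}}\le\frac{324}\kappa\log\frac{\rho_\tau}\kappa\le\frac{324L}\kappa.$$

The event $\mathcal T_t=\{s_t^2\le32L\ell_t\}$ does not depend on $v$, and it fails with probability at most $2e^{-16L}$. For $k\ge2$, Cauchy–Schwarz gives
$$\mathbb E_t|Y_t\mathbf 1_{\mathcal T_t}|^k\le\beta_t^k(32L)^{k-2}\sqrt{\mathbb EZ^8\;\mathbb E\max\{1,Z'^2\}^{2k}}\le176\,k!\,\beta_t^2(128L\beta_t)^{k-2}.$$
So Lemma A.2 applies to $Y_t\mathbf 1_{\mathcal T_t}$ with $\nu,b\lesssim L/\kappa$. It bounds the centered partial sums by $O(\sqrt{dL^2/\kappa}+dL^2/\kappa)=O(C_0^{-1/2})$.

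By Cauchy–Schwarz, truncation changes each conditional mean by $O(\beta_te^{-8L})$, for a total of $O(1/\kappa)$. Apply (3) with weights $a_{i-1}$. For large $C_0$, if every $\mathcal T_t$ occurs, then outside an event of probability $2e^{-z}$,
$$|v^\top(V_t-A_t)v|\le a_t/4\quad\text{for all }t\le\tau.\tag{4}$$

**Markov sequence.** Now let $Y_i=\langle v,c_i\rangle/\sqrt{a_{i-1}}$. Lemma B.1 gives $|Y_i|\le\sqrt{27/\kappa}\,|ZZ'|$, so $\mathbb E_i|Y_i|^k\le k!\,(108/\kappa)^{k/2}$. For each $t$, apply Lemma A.2 to the first $t$ terms, followed by (3) with weights $\sqrt{a_{i-1}}$. Outside an event of probability $2Te^{-z}$, we get $\langle v,M_t\rangle^2\lesssim a_t(t+z)z/\kappa$ for all $t\le\tau$. Since $z\le\kappa$ and $z/\kappa=16/(C_0L)$, for large $C_0$ this implies
$$20L(t+\kappa)\langle v,e_t\rangle^2\le a_t/4\quad\text{for all }t\le\tau.\tag{5}$$

**All directions.** Take an $\epsilon$-net of the unit sphere with $\epsilon=1/(8T+8)$ and at most $(48T)^d\le e^{4dL}$ points. By a union bound, (4) and (5) hold throughout the net except with probability
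$$2(T+1)e^{4dL-z}+2Te^{-16L}\le(dT)^{-10}.$$

For $t\le\tau$ we have $\kappa I\preceq A_t\preceq\kappa(T+1)I$. Suppose a symmetric matrix $B$ satisfies $|v^\top Bv|\le\frac14v^\top A_tv$ on the net. The standard net bound gives $\|B\|\le\|A_t\|/2$. For every unit $v$, comparison with its nearest net point then gives
$$|v^\top Bv|\le\tfrac14v^\top A_tv+\tfrac32\epsilon\|A_t\|\le\tfrac12v^\top A_tv.$$
Taking $B=V_t-A_t$ and $B=20L(t+\kappa)e_te_t^\top$ proves (2) for every $t\le\tau$. In particular round $\tau$ is good, so all rounds are good. ∎

*Proof of Lemma B.3.* Put $\rho=\rho_T/2\ge\kappa/2$, $B_t=\rho I+H_t$, $B=B_T$ and $E=\sum_{t<T}e_te_t^\top$. Since $B\succeq A_T/2\succeq A_t/2$, summing (2) gives
$$\operatorname{tr}(B^{-1}E)\le1/20.\tag{6}$$

Telescoping the running-variance identity yields
$$\sum_t\frac{t-1+\kappa}{t+\kappa}(g_t-\mu_{t-1})(g_t-\mu_{t-1})^\top=\sum_tg_tg_t^\top-(T+\kappa)\mu_T\mu_T^\top=W+\frac{T\kappa}{T+\kappa}\bar g\bar g^\top.$$
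As $h_t=(g_t-\mu_{t-1})-e_{t-1}$, we obtain $H_T\preceq4W+4\kappa\bar g\bar g^\top+2E$. Combining this with (6),
$$B/2\preceq B-2E\preceq\rho I+4W+4\kappa\bar g\bar g^\top\preceq9\rho I+4W.\tag{7}$$

Define $F(X)=2\operatorname{tr}X^{1/2}+\kappa\log\det X$. It is concave and increasing, with gradient $\sigma(X)$. The map $\sigma$ is operator decreasing by the Löwner–Heinz theorem, and $\sigma(X/a)\preceq a\,\sigma(X)$ for $a\ge1$.

Let $t_0\ge0$ be the first index with $\rho_{t_0}\ge\rho$, so that $\rho_{t_0}\le\rho+\kappa$. For $t>t_0$ we have $B_t\preceq A_{t-1}+9I\preceq4V_{t-1}$. Therefore
$$\ell_t\le4h_t^\top\sigma(B_t)h_t\le4\big(F(B_t)-F(B_{t-1})\big).$$
Summing over $t>t_0$ gives $\rho\le\kappa+4(F(B)-F(\rho I))$.

Next use concavity at $B-2E$, then (7), and then concavity at $\rho I+4W$:
$$F(B)\le F(B-2E)+4\operatorname{tr}(\sigma(B)E)\le F(\rho I+4W)+4\kappa\sigma(\rho)+4\operatorname{tr}(\sigma(B)E).$$
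Here $\sigma(\rho)\le3$. Also $\sigma(B)\preceq(\|B\|^{1/2}+\kappa)B^{-1}$, so (6) and (7) bound the last term by $O(\sqrt\rho+S(W)+\kappa)$.

Fix $r\ge1$ and let $\Theta=\sum_{j>r}\lambda_j(W)$. Since $\|W\|\le T$,
$$F(\rho I+4W)-F(\rho I)\le4S(W)+\kappa rL+4\kappa\Theta/\rho.$$
Together these give $\rho\lesssim S(W)+\kappa rL+\kappa\Theta/\rho+\sqrt\rho$, and hence $\rho\lesssim S(W)+\kappa rL+\sqrt{\kappa\Theta}$. Minimizing over $r$ bounds $\rho_T$.

Finally, $V_{t-1}\preceq3B\preceq54\rho I+24W$ by (7). The function $1/\sigma$ is increasing and satisfies $1/\sigma(x+y)\le x/\kappa+\sqrt y$. Comparing eigenvalues,
$$\operatorname{tr}P_t\le54\rho d/\kappa+\sqrt{24}\,S(W)\lesssim\rho+S(W).\qquad∎$$

*Proof of Lemma B.4.* Adding the optimality inequalities for the two projections gives
$$\langle m_{t-1}+c_t,x_t-x\rangle\le\frac{\|x-w_{t-1}\|^2-\|x-w_t\|^2}{2\eta_t}+\langle c_t,x_t-w_t\rangle-\frac{\|x_t-w_t\|^2}{2\eta_t}.$$
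The first terms sum to at most $2/\eta_\tau$. The last two together are at most $\min\{2\|c_t\|,\eta_t\|c_t\|^2/2\}$. Separating the cases $\eta_t\|c_t\|\le1$ and $\eta_t\|c_t\|>1$ bounds this by
$$3\eta_{t+1}\|c_t\|^2\le6(1/\eta_{t+1}-1/\eta_t).$$
Summing over $t\le\tau$ completes the proof. ∎

## D Dependency on the Dimension and the Spectrum

We now prove Theorem 6.4. Call a sequence **legal** if $\|g_t\|\le1$ for all $t$ and $\lambda_j(W)\le\lambda_j$ for all $j$. We use random sequences
$$g_t=\theta+\zeta_t\quad(t\le n),\qquad g_t=\theta\quad(n<t\le T),\qquad\theta\sim N(0,\Gamma),$$
where $\zeta_t$ has mean zero given $\theta$ and the earlier noise. Then $W\preceq\sum_{t\le n}\zeta_t\zeta_t^\top$. Let $\mathcal O_t$ consist of the one-probe learner's random seed and its first $t$ observations.

**Lemma D.1.** Suppose that

- (a) $\mathbb E\|\mathbb E[\theta\mid\mathcal O_{n-1}]\|^2\le\frac14\operatorname{tr}\Gamma$;
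- (b) $\mathbb E\|\zeta_t\|^2\le1296\,n\operatorname{tr}\Gamma$ for all $t\le n$;
- (c) the sequence is legal with probability at least $1-10^{-6}$.

Then some legal sequence has expected regret at least $n\sqrt{\operatorname{tr}\Gamma}/6$.

Lemma D.1 reduces the task to hiding the mean. Noise of rank $k$ vanishes in $d-k$ directions, and a learner that found them could read those components of the mean exactly. The next lemma shows that the mean nevertheless stays hidden for order $dk^2$ rounds.

**Lemma D.2.** Let $k\ge3$, $n\le dk^2/216$ and $\epsilon^2=dk/(1296n)$. Let $\mu\in\mathbb R^d$, $U\in\mathbb R^{d\times k}$ and $\xi_t\in\mathbb R^k$ have independent standard normal entries. For any adaptive probes of the vectors $\epsilon\mu+U\xi_t$,
$$\mathbb E\|\mathbb E[\mu\mid\mathcal O_t]\|^2\le d/4\qquad\text{for all }t\le n.$$

*Proof of Theorem 6.4.* We use two standard Gaussian facts. For an absolute constant $K$, each holds with probability at least $1-10^{-7}$:

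- An $a\times b$ standard Gaussian matrix has norm at most $K\sqrt{\max\{a,b\}}$.
- At most $T$ vectors with law $N(0,\Omega)$ all have norm at most $K\sqrt{L\operatorname{tr}\Omega}$.

Let $c>0$ be sufficiently small in terms of $K$. We first treat the one-probe model.

**The term $d$.** Take $\Gamma=cI/d$, $\zeta_t=0$ and $n=\lceil d/4\rceil$. The posterior covariance is $c/d$ times the projection orthogonal to the probes. Since $n-1\le d/4$, condition (a) holds. Condition (b) is trivial, and (c) follows from $\|\theta\|\le K\sqrt c$. The regret is $\gtrsim d$.

**The term $S(\lambda)$.** Assume $\lambda\ne0$ and restrict to the coordinates with $\lambda_j>0$. Take $n=T$ and independent $\zeta_t\sim N(0,\Omega)$, where
$$\Omega=\frac{c\operatorname{diag}(\lambda)}{TL},\qquad\Gamma=\gamma\,\Omega^{1/2},\qquad\gamma=\frac{\operatorname{tr}\Omega^{1/2}}{4T}.$$
Let $M=\sum_tu_tu_t^\top/(u_t^\top\Omega u_t)$, summed over the nonzero probes made so far. The posterior covariance is $(\Gamma^{-1}+M)^{-1}\succeq\Gamma-\Gamma M\Gamma$. Condition (a) follows from
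$$\operatorname{tr}(\Gamma M\Gamma)=\gamma^2\operatorname{tr}(\Omega M)\le\gamma^2T=\tfrac14\operatorname{tr}\Gamma.$$
Condition (b) holds because $\operatorname{tr}\Omega\le(\operatorname{tr}\Omega^{1/2})^2=4T\operatorname{tr}\Gamma$.

The assumption on $T$ gives $\operatorname{tr}\Gamma\le\operatorname{tr}\Omega\le c/L$. The Gaussian facts then give $\|g_t\|\le2K\sqrt c$ and $W\preceq K^2T\Omega\preceq\operatorname{diag}(\lambda)$, which is (c). The regret is $\gtrsim S(\lambda)/\sqrt L$.

**The term $\Delta(\lambda)$.** Let $r\ge0$ be the largest integer with $\sum_{j>r}\lambda_j\ge dr^2$. Then $r<d$ and $\Delta(\lambda)\le2d(r+1)$. If $r<15$, the first construction suffices.

Otherwise, choose $k\in\{r+1,\dots,d\}$ maximizing $k\lambda_k$. The harmonic sum gives $dr^2\le Lk\lambda_k$. Put $n=\lfloor dr^2/216\rfloor$, so that $k\le d\le n\le T$. In the notation of Lemma D.2, take
$$\theta=\beta\epsilon\mu,\qquad\zeta_t=\beta U\xi_t,\qquad\beta^2=\frac c{dkL}.$$
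Lemma D.2 gives (a). We have $n\operatorname{tr}\Gamma=cd/(1296L)$ and $\mathbb E\|\zeta_t\|^2=c/L$, which gives (b).

The matrix $W$ has rank at most $k$. The Gaussian facts give $\|g_t\|\le(K+K^2)\sqrt c$ and
$$\|W\|\le\beta^2K^4dn=\frac{cK^4n}{kL}\le\lambda_k,$$
which is (c). The regret is $\gtrsim\sqrt{dn/L}\gtrsim\Delta(\lambda)/\sqrt L$. Taking the largest of the three bounds proves the one-probe case.

**Two points.** Let $f_t(x)=\langle g_t,x\rangle+b_t$, with independent $b_t$ uniform on $[-R,R]$. A one-probe learner can simulate a two-point learner. It plays $(y_t+y_t')/2$, probes $y_t'-y_t$, and reports the pair $(b,\,b+\langle g_t,y_t'-y_t\rangle)$ for a fresh uniform $b\in[-R,R]$. The simulation is within $T/(2R)$ of the real interaction in total variation. Take $R$ large, and then fix offsets that attain at least the average regret. ∎

*Proof of Lemma D.1.* Let $R=n\sqrt{\operatorname{tr}\Gamma}$ and $Z=\sum_{t\le n}\langle g_t,x_t+\theta/\|\theta\|\rangle$. Later rounds contribute nonnegative regret against $-\theta/\|\theta\|$, so $\mathrm{Reg}_T\ge Z$.

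Jensen's inequality, applied to the absolute coordinates of $\theta$, gives $\mathbb E\|\theta\|\ge\sqrt{(2/\pi)\operatorname{tr}\Gamma}$. By (a), $\mathbb E\langle\theta,x_t\rangle\ge-\frac12\sqrt{\operatorname{tr}\Gamma}$ for $t\le n$. The noise terms are martingale differences. Hence $\mathbb EZ\ge R/4$, and (b) gives $(\mathbb EZ^2)^{1/2}\le2R+72R$. By Cauchy–Schwarz and (c),
$$\mathbb E[\mathrm{Reg}_T\,\mathbf 1_{\rm legal}]\ge R/4-74R/1000\ge R/6.\qquad∎$$

*Proof of Lemma D.2.* The argument is of Bayesian Cramér–Rao type (Gill and Levit, 1995). To control probes with little noise, we use Hardy's inequality: for $k\ge3$ and $\psi\in H^1(\mathbb R^k)$,
$$\int\frac{\psi(y)^2}{\|y\|^2}\,dy\le\frac4{(k-2)^2}\int\|\nabla\psi(y)\|^2\,dy.$$

We may assume $\|u_t\|=1$. Let $p_t(\mu,U)$ be the posterior density given $\mathcal O_t$. Define the $d\times d$ matrices
$$J_t=\mathbb E\big[\nabla_\mu\log p_t\,(\nabla_\mu\log p_t)^\top\mid\mathcal O_t\big],\qquad K_t=\mathbb E\big[\nabla_U\log p_t\,(\nabla_U\log p_t)^\top\mid\mathcal O_t\big],$$
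and set $N_t=J_t+K_t/(12k)$. Then $N_0=\frac{13}{12}I$.

**Regularity.** The density $p_t$ is smooth and positive outside the subspaces $\{U^\top u_i=0\}$, $i\le t$. These have codimension $k\ge3$, so almost every line parallel to an axis misses them. Thus $\sqrt{p_t}\in H^1$ whenever $N_t$ is finite, which we verify inductively below.

Integration by parts then shows that the posterior cross-covariance of $\mu$ and $\nabla_\mu\log p_t$ is $-I$. Hence $J_t\succ0$ and $\operatorname{Cov}(\mu\mid\mathcal O_t)\succeq J_t^{-1}$. Since $1/x\ge1-\log x$,
$$d-\operatorname{tr}\operatorname{Cov}(\mu\mid\mathcal O_t)\le\log\det J_t\le\log\det N_t.\tag{8}$$

**One observation.** Let $\omega_t=\|U^\top u_t\|$. Given $(\mu,U,\mathcal O_{t-1})$, the observation equals $\epsilon\langle\mu,u_t\rangle+\omega_tZ$ with $Z$ standard normal. It adds
$$\frac{\epsilon Z}{\omega_t}\,u_t\qquad\text{and}\qquad\frac{Z^2-1}{\omega_t^2}\,u_t(U^\top u_t)^\top$$
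to the scores in $\mu$ and $U$, respectively. Both increments have conditional mean zero. With $\phi_t=\mathbb E[\omega_t^{-2}\mid\mathcal O_{t-1}]$, it follows that
$$\mathbb E[N_t\mid\mathcal O_{t-1}]=N_{t-1}+\Big(\epsilon^2+\frac1{6k}\Big)\phi_t\,u_tu_t^\top.\tag{9}$$

**Bounding $\phi_t$.** Take any $\mathcal O_{t-1}$-measurable $v$ with $\langle v,u_t\rangle=1$. Write $U=U_0+vy^\top$, where $y=U^\top u_t$ and $U_0^\top u_t=0$. In these coordinates, $\nabla_y\log p_{t-1}=(\nabla_U\log p_{t-1})^\top v$. Apply Hardy's inequality to $\sqrt{p_{t-1}}$ in the variable $y$, and integrate over $(\mu,U_0)$:
$$\phi_t\le\frac{v^\top K_{t-1}v}{(k-2)^2}\le\frac{108}k\,v^\top N_{t-1}v.$$
With $v=u_t$, this and (9) show inductively that $\mathbb E\operatorname{tr}N_t<\infty$. With $v=N_{t-1}^{-1}u_t/(u_t^\top N_{t-1}^{-1}u_t)$, it gives
$$\phi_t\,u_t^\top N_{t-1}^{-1}u_t\le108/k.$$

**Summation.** By (9) and the concavity of $\log\det$, each round increases $\mathbb E\log\det N_t$ by at most $108\epsilon^2/k+18/k^2$. Taking expectations in (8), for every $t\le n$,
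$$\mathbb E\|\mathbb E[\mu\mid\mathcal O_t]\|^2\le\frac d{12}+\frac{108n\epsilon^2}k+\frac{18n}{k^2}\le\frac d4.\qquad∎$$
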